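# How Many Control Variables Should Be Entered to Estimate a Regression Coefficient?

Claude

*Autonomous unpublished manuscript*

In a Gaussian regression on infinitely many ordered variables with unknown covariance, the minimax errors for one coefficient and for the noise variance are found, assuming that the effects of omitted variables decay like a power. If the covariance of the controls is unrestricted, least squares on $n/2$ variables has the optimal rate. If the eigenvalues lie between known positive bounds and the total decay exponent $\nu$ is below $1/2$, the minimax error is $n^{-\nu}\exp(-c\sqrt{\log n})$, with $c$ explicit. To reach it, one must enter $n\exp\{(c/\nu)\sqrt{\log n}\}$ variables, which is more than there are data points. The last two statements hold up to powers of $\log n$.

KEY WORDS: Regression; Confounding; Number of regressors; Unknown covariance; Minimax rate; Noise variance.

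## 1. INTRODUCTION

Let

$$Y=\tau X_0+\sum_{j=1}^\infty\beta_jX_j+\epsilon. \tag{1.1}$$

All variables are jointly Gaussian with mean zero, and the series converges in $L_2$. The $X$'s are linearly independent, and $\epsilon$ is independent of them. Think of $X_0$ as a treatment, and of $X_1,X_2,\ldots$ as controls listed in a fixed order. The data are $n$ independent copies of $(Y,X_0,X_1,\ldots)$. The coefficients are unknown, and so are $\sigma^2=\operatorname{var}\epsilon$ and the covariance matrix $\Sigma$ of the $X$'s.

Breiman and Freedman (1983) asked how many variables to enter in order to predict $Y$ by least squares. The answer is $o(n)$. They remarked that their criterion also applies to the main effect in a clinical trial. Without randomization, however, omitted variables bias the main effect. This article asks how many variables are needed to estimate $\tau$, or to estimate $\sigma^2$, which is the floor under every prediction error. All estimators are allowed to compete.

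The cost of stopping after $p$ controls is described by

$$\sigma_p^2=\operatorname{var}\Big\{\sum_{j>p}\beta_jX_j\,\Big|\,X_1,\ldots,X_p\Big\},$$

$$\omega_p^2=\operatorname{var}\{X_0\mid X_1,\ldots,X_p\}-\operatorname{var}\{X_0\mid X_1,X_2,\ldots\}.$$

Fix nonincreasing sequences $s_p,t_p\ge0$, with $s_0=t_0=1$ and $s_p\to0$. Assume

$$|\tau|\le1,\qquad \sigma^2\le1,\qquad \sigma_p\le s_p\ \text{ and }\ \omega_p\le t_p\ \text{ for all }p\ge0. \tag{1.2}$$

Fix $0<\rho<1$. The *unrestricted* class $\mathcal U$ consists of the models that satisfy (1.2) and have $\operatorname{var}\{X_0\mid X_1,X_2,\ldots\}\ge(1-\rho)^2$. The *bounded* class $\mathcal B\subset\mathcal U$ consists of those that satisfy (1.2) and

$$(1-\rho)^2I\le\Sigma\le(1+\rho)^2I. \tag{1.3}$$

Any eigenvalue bounds $0<a<b$ take this form after a change of units, with $\rho=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.

Write $\mathcal E_n(\mathcal U)$ and $\mathcal E_n(\mathcal B)$ for the minimax root mean squared errors. One convention lets the two targets be treated together: **when the target is $\sigma^2$, read $s_p$ for $t_p$ in the rates and in the tuning of the estimators.** Positive constants $c$ and $C$ may change from line to line. They depend only on $\rho$, except that in Theorem 1.2 they may depend on the exponents too.

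**Theorem 1.1.** Let $n\ge6$ and $p=\lfloor n/2\rfloor$. Regress $Y$ on $X_0,\ldots,X_p$, and estimate $\tau$ by the coefficient of $X_0$ and $\sigma^2$ by the residual mean square. Throughout $\mathcal U$, the root mean squared error is at most $C(n^{-1/2}+s_pt_p)$. Conversely,

$$\mathcal E_n(\mathcal U)\ge c\,(n^{-1/2}+s_nt_n).$$

Now take

$$s_p=(p+1)^{-\alpha},\qquad t_p=(p+1)^{-\alpha'},\qquad \alpha>0,\quad\alpha'\ge0. \tag{1.4}$$

The case $\alpha'=0$ imposes no decay on the relation between the treatment and the controls. Let $\nu=\alpha+\alpha'$, so by the convention $\nu=2\alpha$ for $\sigma^2$. If $\nu\ge1/2$, least squares achieves the order $n^{-1/2}$. If $\nu<1/2$, it achieves $n^{-\nu}$, and in $\mathcal U$ nothing does better. In $\mathcal B$, on the other hand, variables past the $n$th can be used, and an optimal estimator has to use them. Let $\lambda=\log(1/\rho)$ and

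$$r_n=n^{-\nu}\exp\Big\{-\sqrt{2\lambda\nu(1-2\nu)\log n}\Big\},\qquad p_n=n\exp\Big\{\sqrt{2\lambda\nu^{-1}(1-2\nu)\log n}\Big\}. \tag{1.5}$$

Thus $r_n=p_n^{-\nu}$.

**Theorem 1.2.** Assume (1.4) with $\nu<1/2$, and let $n$ be large.

(a) $c\,r_n/\log n\le\mathcal E_n(\mathcal B)\le C\,r_n(\log n)^5$.

(b) The upper bound is attained using at most the first $p_n$ controls. An estimator that uses only the first $p$ controls has maximum error over $\mathcal B$ at least $c(p+1)^{-\nu}$. So it attains the upper bound only if $p\ge p_n/(\log n)^C$.

(c) Suppose $\rho$ is known and, if the target is $\tau$, so is the ratio $\alpha'/\alpha$. There is an estimator, not depending on $\alpha$, whose error is at most $Cr_n(\log n)^6$ with probability tending to one, uniformly over $\mathcal B$.

*Example.* Suppose the coefficients fall off like $j^{-3/4}$, so that $\alpha=1/4$, and let $\alpha'=0$. Suppose the condition number is at most 9, so that $\rho=1/2$. For prediction, the best number of variables is of order $n^{2/3}$. For estimating $\tau$, it is about $n\exp\{2\sqrt{\log2\,\log n}\}$. The error is then smaller than that of least squares by the factor $\exp\{\frac12\sqrt{\log2\,\log n}\}$, apart from logarithms.

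The estimator is described next, for general $s_p$ and $t_p$. Let $N(x)$ be the least $p$ with $s_p\le x$. Let $N'(x)$ be the least $p$ with $t_p\le x$, or $\infty$ if there is none. Write $X=(X_0,X_1,\ldots)^T$ and $e_0=(1,0,\ldots)^T$. Let $\Pi_r$ project onto coordinates $0,\ldots,N(\rho^r)$, and let $\Pi_r'$ project onto coordinates $0,\ldots,N'(\rho^r)$.

*The Gradual Entry Rule.* Fix an integer $k$ with $1\le k\le n$. Let $j$ be the largest $l\in\{0,\ldots,k-1\}$ with $N(\rho^l)\le N'(\rho^{k-l})$, and let $j'=k-1-j$. Divide the data into $k$ batches of size $\lfloor n/k\rfloor$. Each occurrence of "ave" means the average over a batch not used before. Starting from zero vectors at $r=-1$ and $r=0$, compute

$$\hat\theta_r=\hat\theta_{r-1}+\rho^2(\hat\theta_{r-1}-\hat\theta_{r-2})+\Pi_r\operatorname{ave}\{X(Y-X^T\hat\theta_{r-1})\},\qquad r\le j, \tag{1.6}$$

$$\hat g_r=\hat g_{r-1}+\rho^2(\hat g_{r-1}-\hat g_{r-2})+\Pi_r'\operatorname{ave}\{e_0-XX^T\hat g_{r-1}\},\qquad r\le j'. \tag{1.7}$$

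Estimate $\tau$ by

$$\hat\tau=e_0^T\hat\theta_j+\operatorname{ave}\{(X^T\hat g_{j'})(Y-X^T\hat\theta_j)\}.$$

To estimate $\sigma^2$, replace (1.7) by a second run $\hat\theta'_r$ of (1.6), of length $j'$, and use

$$\hat\sigma^2=\operatorname{ave}\{(Y-X^T\hat\theta_j)(Y-X^T\hat\theta'_{j'})\}.$$

In the example, the number of variables in the equation is multiplied by about 16 at each step. Informally, a step multiplies the bias by $\rho$. If it involves $p>n$ variables, it also multiplies the variance by roughly $p/n$. The late iterates may be useless for prediction, but their noise is spread over so many directions that a single coefficient is still well estimated.

The accumulated cost in variance is

$$\Phi_k(m)=\prod_{l=1}^{k-1}\max\{1,P_l/m\},\qquad P_l=\min\{N(\rho^l),N'(\rho^{k-l})\}. \tag{1.8}$$

Theorem 1.2 comes from the next two results, which show that this cost is sufficient and is also necessary. They do not require (1.4).

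**Theorem 1.3.** For $1\le k\le n$, throughout $\mathcal B$, the root mean squared error of the gradual entry rule is at most

$$Ck^4\rho^k+C\Big\{\frac kn\,\Phi_k\Big(\frac n{Ck}\Big)\Big\}^{1/2}.$$

**Theorem 1.4.** Suppose $n\ge C$, $1\le k\le n$, and $n\rho^{2k}\le\Phi_k(Ckn)$. Then for every estimator there is a model in $\mathcal B$ under which the error is at least $c\rho^k$ with probability at least $1/4$.

So, apart from factors polynomial in $k$, accuracy $\rho^k$ is possible just when $n\rho^{2k}$ exceeds the product (1.8) at $m=n$.

For the lower bound, $Y$ is connected to $X_0$ by a chain of confounders, each hidden in its own block of controls. The blocks have graded sizes. Under (1.4), $\log\Phi_k$ is the area of a triangle. Blocks of one common size would give only an inscribed rectangle, with at most half the area, and the constant in $r_n$ would come out wrong by a factor $\sqrt2$.

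Some restrictions remain. The powers of $\log n$ in Theorem 1.2 have not been matched, and at moderate $n$ they outweigh the gain over least squares. The bounds (1.3) must be known. Normality matters less. The proof of Theorem 1.3 needs only $EZ^4\le C(EZ^2)^2$ for linear combinations $Z$ of the variables, with conditional variances read as residual variances of linear regressions.

Donald and Newey (1994) obtained root-$n$ estimates of $\tau$ by series regression when $\nu>1/2$. For ordered Gaussian controls, Bradic et al. (2019, Theorem 3.2) proved that the minimax error is of larger order than $n^{-1/2}$ when $\nu<1/2$. They did not determine the rate, and to my knowledge it has not been found since.

For Hölder classes with a known or sufficiently smooth design density, Robins et al. (2008, 2009) obtained the rate $n^{-2\nu/(1+2\nu)}$, using more than $n$ basis functions. Liu et al. (2017) avoid estimating the density by inverting a sample Gram matrix, which confines them to fewer than $n$ terms. Theorem 1.2 shows that in the Gaussian model this confinement costs no power of $n$, although it is not optimal. Aronow and Lopatto (2026) study the noise variance under a rough design density. I recall corrections of the form $\exp(-c\sqrt{\log n})$ from that line of work, and claim no novelty for the form itself.

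With $p$ unordered variables and unknown covariance, Verzelen and Gassiat (2018) showed that $\sigma^2$ cannot be estimated consistently when $p$ is much larger than $n$. The closest method to the present one is that of Kong and Valiant (2018). They approximate $\Sigma^{-1}$ by a polynomial, estimate its terms without bias, and give lower bounds at fixed accuracy. They also prove an impossibility result for unrestricted covariance, akin to the converse in Theorem 1.1. Lu (2026) treats linear functionals when $p$ is proportional to $n$ and the eigenvalues are bounded. Each of these problems has one dimension $p$, whereas an unbounded number of scales contribute to (1.5).

Several ingredients are borrowed. The recursion (1.6) is the heavy ball method of Polyak (1964), run on growing subspaces as in cascadic multigrid (Bornemann and Deuflhard 1996). The use of separate samples for the two runs follows Newey and Robins (2018). The tridiagonal matrix in the lower bound is the standard hard case for gradient methods (Nesterov 2004). Part (c) of Theorem 1.2 uses the method of Lepski (1990), in the form due to Goldenshluger and Nemirovski (1997).

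## 2. PROOFS

Write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the operator norm. The lower bounds use a familiar fact. Suppose two laws for the data, possibly mixtures, are within total variation distance $d$, and the target takes values under them that differ by $h$. Then under one of the laws, any estimator errs by at least $h/2$ with probability at least $(1-d)/2$.

Two simple comparisons will each be needed twice.

*The parametric pair.* Let the $X$'s be independent $N(0,1)$ variables, let $\beta=0$, and let $0<h\le n^{-1/2}$. Compare $\tau=\pm h/4$ with $\sigma^2=1$; or compare $\sigma^2=1$ and $\sigma^2=1-h/4$ with $\tau=0$. These models lie in $\mathcal B$. The Kullback–Leibler divergence between the samples is at most $1/8$. By Pinsker's inequality, every estimator errs by at least $h/8$ with probability at least $1/4$ under one of the two models.

*The confounded pair.* Let $V$ be an $N(0,1)$ linear combination of $X_1,\ldots,X_{p+1}$, and let $\delta=\rho/2$. Put

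$$X_0=\delta t_pV+(1-\delta^2t_p^2)^{1/2}\xi,$$

where $\xi$ is $N(0,1)$ and independent of the controls. Compare

$$Y=\delta s_pV+\epsilon\qquad\text{with}\qquad Y=\delta^2s_pt_pX_0+\epsilon'. \tag{2.1}$$

Here $\operatorname{var}\epsilon=1/2$, and $\operatorname{var}\epsilon'$ is chosen to make $\operatorname{var}Y$ the same in both. Both models lie in $\mathcal U$, and they give $(Y,X_0)$ the same law. Their values of $\tau$ differ by $\delta^2s_pt_p$. When the target is $\sigma^2$, take $X_0=\xi$ and drop the $X_0$ term in (2.1). The noise variances then differ by $\delta^2s_p^2$.

*Proof of Theorem 1.1.* Let $v=\operatorname{var}\{X_0\mid X_1,\ldots,X_p\}\ge(1-\rho)^2$. Let $v'=\operatorname{var}\{Y\mid X_0,\ldots,X_p\}$, so $\sigma^2\le v'\le\sigma^2+\sigma_p^2$. The fitted coefficient of $X_0$ has variance $v'/\{v(n-p-2)\}$. Its bias is

$$v^{-1}\operatorname{cov}\Big\{\sum_j\beta_jX_j,\ E(X_0\mid X_1,X_2,\ldots)\ \Big|\ X_1,\ldots,X_p\Big\},$$

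which is at most $\sigma_p\omega_p/v$ in absolute value. The residual mean square is distributed as $v'\chi^2_{n-p-1}/(n-p-1)$. The upper bounds follow.

In the converse, the term $n^{-1/2}$ comes from the parametric pair. For the other term, use the confounded pair with $p=n$. Let $u$ be a unit vector in $R^{n+1}$, let $G$ be standard normal in $R^{n+1}$ and independent of $V$, and set

$$(X_1,\ldots,X_{n+1})^T=(I-uu^T)G+\eta Vu,\qquad \eta>0.$$

Then $V$ is a linear combination of these variables. Take the remaining controls to be independent $N(0,1)$ variables.

Now choose $u$ uniformly at random. Given the sample values of $Y$, $X_0$ and $V$, the $n\times(n+1)$ matrix $\mathbf X$ of these controls has a law invariant under rotations on the right. That law is therefore determined by the law of

$$\mathbf X\mathbf X^T=\mathbf A+\eta^2\mathbf V\mathbf V^T.$$

Here $\mathbf A$ is an independent $n\times n$ Wishart matrix on $n$ degrees of freedom, which has a density. Translation is continuous in $L_1$. So as $\eta\to0$, the law of the data converges in total variation to one under which the controls are independent of $(Y,X_0)$. The limit is the same for both models in (2.1), which proves the converse. ∎

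For Theorem 1.3, the first task is to show that enlarging the set of variables does not disturb the recursion. By (1.3),

$$\Sigma=(1+\rho^2)I-2\rho H,\qquad H=H^T,\quad\|H\|\le1.$$

**Lemma 2.1.** Let $\Pi_r$ be orthogonal projections with increasing ranges. Suppose $f_{q-1}=0$, $f_q$ is in the range of $\Pi_q$, and

$$f_r=2\Pi_rHf_{r-1}-f_{r-2}\qquad\text{for }r>q.$$

Then $|f_r|\le(r-q+1)|f_q|$ for $r\ge q$.

*Proof.* By induction, $f_r$ is in the range of $\Pi_r$. Let

$$J_r=|f_r|^2+|f_{r-1}|^2-2f_r^THf_{r-1}.$$

For $r>q$,

$$J_r-J_{r-1}=(f_r-f_{r-2})^T(f_r+f_{r-2}-2Hf_{r-1})=0,$$

because the first factor is in the range of $\Pi_r$ and the second is orthogonal to that range. Hence

$$(|f_r|-|f_{r-1}|)^2\le J_r=J_q=|f_q|^2,$$

and the claim follows by summing. ∎

Let $\theta=(\tau,\beta_1,\beta_2,\ldots)^T$ and $g=\Sigma^{-1}e_0$. By (1.3), $\sigma_p^2\ge(1-\rho)^2\sum_{i>p}\beta_i^2$. Likewise, if $E(X_0\mid X_1,X_2,\ldots)=\sum_i\pi_iX_i$, then $\omega_p^2\ge(1-\rho)^2\sum_{i>p}\pi_i^2$. Furthermore,

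$$g=(1,-\pi_1,-\pi_2,\ldots)^T/\operatorname{var}\{X_0\mid X_1,X_2,\ldots\}.$$

Set $\Pi_r=\Pi'_r=0$ for $r\le0$. Then for $r\ge-1$, within the range of each run,

$$|\theta-\Pi_r\theta|\le C\rho^r,\qquad |g-\Pi'_rg|\le C\rho^r. \tag{2.2}$$

**Lemma 2.2.** Run (1.6) with batches of size $m$, and let $V_j$ be the covariance matrix of $\hat\theta_j$. There is a constant $C_1$ such that, with

$$Q_j=\prod_{r=1}^j\max\{1,\,2C_1N(\rho^r)/m\},$$

the following bounds hold:

$$|E\hat\theta_j-\theta|\le C(j+1)^2\rho^j,\qquad 1+E|\hat\theta_j|^2\le CQ_j,\qquad\|V_j\|\le CQ_j/m.$$

The same is true of (1.7), with $g$ and $N'$ in place of $\theta$ and $N$.

*Proof.* The last term of (1.6) equals $\Pi_r\Sigma(\theta-\hat\theta_{r-1})+\xi_r$, where $\xi_r$ has conditional mean zero given the earlier batches. Let $d_r=\hat\theta_r-\Pi_r\theta$. Since $2\rho H-\rho^2I+\Sigma=I$,

$$d_r=2\rho\Pi_rHd_{r-1}-\rho^2d_{r-2}+h_r+\xi_r,$$

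where $d_{-1}=d_0=0$ and

$$h_r=-\Pi_r\{2\rho H(I-\Pi_{r-1})\theta-\rho^2(I-\Pi_{r-2})\theta\}.$$

By (2.2), $|h_r|\le C\rho^r$. Divide the recursion by $\rho^r$ and apply Lemma 2.1 to the contribution of each input. This gives

$$d_j=\sum_{r=1}^jG_{jr}(h_r+\xi_r),\qquad\|G_{jr}\|\le(j-r+1)\rho^{j-r}, \tag{2.3}$$

with nonrandom linear maps $G_{jr}$. Taking expectations proves the bound on the bias. In particular, $|E\hat\theta_j|\le C$.

Let $A_r=1+E|\hat\theta_r|^2$. Given the earlier batches, the residual $Y-X^T\hat\theta_{r-1}$ is Gaussian, with variance at most $C(1+|\hat\theta_{r-1}|^2)$. For centered jointly Gaussian variables, $E(Z_1^2Z_2^2)\le3EZ_1^2\,EZ_2^2$. Therefore

$$\operatorname{cov}\xi_r\le(C/m)A_{r-1}\Pi_r.$$

The $\xi_r$ are uncorrelated, and $\sum_i(i+1)^2\rho^{2i}<\infty$. Also, $\Pi_r$ has rank at most $2N(\rho^j)$ for $1\le r\le j$. So (2.3) yields

$$\|V_j\|\le\frac Cm\max_{r<j}A_r,\qquad A_j\le C_1+C_1\frac{N(\rho^j)}m\max_{r<j}A_r,$$

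with $C_1\ge1$. Induction gives $A_j\le2C_1Q_j$, and the bound on $\|V_j\|$ follows.

For (1.7), the drift is $\Pi_r'\Sigma(g-\hat g_{r-1})$ and the residual is $-X^T\hat g_{r-1}$. The argument is otherwise unchanged. ∎

*Proof of Theorem 1.3.* Let $m=\lfloor n/k\rfloor\ge n/(2k)$. Let $D=\hat\theta_j-\theta$. Let $D'$ be $\hat g_{j'}-g$ or $\hat\theta'_{j'}-\theta$, according to the target. Then $D$ and $D'$ are independent. Write $\mu,\mu'$ for their means, $V,V'$ for their covariance matrices, and $Q,Q'$ for the products in Lemma 2.2.

Given the two runs, the mean of $\hat\tau-\tau$ is $-D'^T\Sigma D$, because $e_0=\Sigma g$. The mean of $\hat\sigma^2-\sigma^2$ is $D'^T\Sigma D$. In either case, the fourth moment inequality and Lemma 2.2 show that the conditional variance has expectation at most $CQQ'/m$. By independence,

$$E(D'^T\Sigma D)^2=(\mu'^T\Sigma\mu)^2+\mu^T\Sigma V'\Sigma\mu+\mu'^T\Sigma V\Sigma\mu'+\operatorname{tr}(V'\Sigma V\Sigma).$$

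The first term is at most $Ck^8\rho^{2k}$, since $j+j'=k-1$. Each of the others is at most $CQQ'/m$. For the trace, use $\|V'\|\le CQ'/m$ and $\operatorname{tr}V\le CQ$.

Finally, $N(\rho^l)$ is nondecreasing in $l$ and $N'(\rho^{k-l})$ is nonincreasing. So $P_l=N(\rho^l)$ for $l\le j$, and $P_l=N'(\rho^{k-l})$ for $j<l<k$. Hence $QQ'=\Phi_k\{m/(2C_1)\}$, and the theorem follows. ∎

Theorem 1.4 depends on a construction. Let $\kappa=(1+\rho)^2/(1-\rho)^2$ and $K\ge1$. Let $\Gamma$ be a symmetric tridiagonal matrix, indexed by $0,\ldots,K+1$, with eigenvalues in $[1/\kappa,1]$. Suppose $\gamma=\Gamma_{01}$ and $\gamma'=\Gamma_{K,K+1}$ are positive.

Consider vectors

$$x=(W,x^{(1)},\ldots,x^{(K)},W'),$$

with scalar ends $W,W'$ and blocks $x^{(i)}\in R^{D_i}$. Given $u=(u_1,\ldots,u_K)$ with $u_i\in R^{D_i}$, put

$$z_i=u_i^Tx^{(i)},\qquad w=(W,z_1,\ldots,z_K,W')^T.$$

Let $\mathcal L_u$ be the centered Gaussian law for $x$ whose inverse covariance matrix $\Omega_u$ is defined by

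$$x^T\Omega_ux=|x|^2+w^T(\Gamma^{-1}-I)w. \tag{2.4}$$

Always $\Omega_u\ge I$. If every $|u_i|\le1$, then $|w|\le|x|$, so $\Omega_u\le\kappa I$.

The next lemma says that the sign of the connection between $W$ and $W'$ is hard to see, and that each block makes it harder by a further factor.

**Lemma 2.3.** There is an absolute constant $C_2$ with the following property. If every $D_i\ge C_2n$, there is a prior on $u$ such that

(a) $\max_i|u_i|>1$ has probability at most $Ke^{-n}$;

(b) the mixture law of $n$ observations from $\mathcal L_u$, and its image under the change of sign $W\to-W$, are within total variation distance

$$3Ke^{-n/2}+C\sqrt n\,\gamma\gamma'\prod_{i=1}^K(C_2n/D_i)^{1/2}.$$

*Proof.* Two standard inequalities are used. The first is

$$P\{\chi_D^2>D+2\sqrt{Dn}+2n\}\le e^{-n}$$

(Laurent and Massart 2000). The second says that for $D\ge n$, the singular values of an $n\times D$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt D$, except with probability $2e^{-n/2}$ (Davidson and Szarek 2001).

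Let $q_i=D_i+4\sqrt{nD_i}$. Give $u$ the density proportional to

$$(\det\Omega_u)^{-n/2}\exp\Big\{-\tfrac12\sum_iq_i|u_i|^2\Big\}. \tag{2.5}$$

With $B=\Gamma^{-1}-I\ge0$,

$$\det\Omega_u=\det\{I+B^{1/2}\operatorname{diag}(1,|u_1|^2,\ldots,|u_K|^2,1)B^{1/2}\}.$$

This is at least 1, and is nondecreasing in each $|u_i|$. So (2.5) is integrable. Moreover, given the other vectors, $q_i|u_i|^2$ is stochastically smaller than $\chi^2_{D_i}$. This proves (a).

For (b), let $\mathbf X_i$ be the $n\times D_i$ data matrix of block $i$. Put

$$M_i=\mathbf X_i\mathbf X_i^T/q_i,\qquad\Delta_i=M_i^{-1}-I.$$

Under any $\mathcal L_u$, the component of $x^{(i)}$ orthogonal to $u_i$ is standard normal, and the component along $u_i$ has variance at most 1. So $q_iM_i=\mathbf G\mathbf G^T+\zeta\zeta^T$, where $\mathbf G$ is an $n\times(D_i-1)$ standard Gaussian matrix and $|\zeta|^2$ is stochastically smaller than $\chi_n^2$. By the two inequalities, for a suitable $C_2$,

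$$\|\Delta_i\|\le\tfrac16(C_2n/D_i)^{1/2}\le\tfrac16\qquad\text{for all }i, \tag{2.6}$$

except with probability $3Ke^{-n/2}$. The change of sign does not affect the $\mathbf X_i$. So it is enough to compare conditional laws given $\mathbf X_i$'s that satisfy (2.6).

The determinant in (2.5) cancels the one in the likelihood. Let $\mathbf z_i=\mathbf X_iu_i$, and let $\mathbf w$ stack the $n$-vectors $\mathbf W,\mathbf z_1,\ldots,\mathbf z_K,\mathbf W'$. Write $\boldsymbol\Gamma=\Gamma\otimes I_n$. Given the $\mathbf X_i$, the joint density of $(u,\mathbf W,\mathbf W')$ is proportional to

$$\exp\Big\{-\tfrac12\sum_iq_i|u_i|^2+\tfrac12\sum_i|\mathbf z_i|^2-\tfrac12\mathbf w^T\boldsymbol\Gamma^{-1}\mathbf w\Big\}.$$

The map $u_i\to\mathbf X_iu_i$ carries $N(0,I/q_i)$ to $N(0,M_i)$. Hence $\mathbf w$ is conditionally Gaussian, with mean zero and covariance matrix

$$(\boldsymbol\Gamma^{-1}+\Delta)^{-1}=\sum_{h\ge0}(-\boldsymbol\Gamma\Delta)^h\boldsymbol\Gamma,\qquad\Delta=\operatorname{diag}(0,\Delta_1,\ldots,\Delta_K,0). \tag{2.7}$$

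Let $F$ be the $(0,K+1)$ block of (2.7), the conditional covariance between $\mathbf W$ and $\mathbf W'$. The $h$th term of $F$ is a sum of products

$$\pm\,\Gamma_{0i_1}\Delta_{i_1}\Gamma_{i_1i_2}\cdots\Delta_{i_h}\Gamma_{i_h,K+1},\qquad 1\le i_1,\ldots,i_h\le K.$$

Since $\Gamma$ is tridiagonal, a nonzero product corresponds to a path that starts at $i_1=1$, ends at $i_h=K$, and moves by at most 1 at each step. Such a path visits all of $1,\ldots,K$, so $h\ge K$. There are at most $3^h$ of these paths, and the entries of $\Gamma$ are at most 1 in absolute value. By (2.6),

$$\|F\|\le\gamma\gamma'\prod_i\|\Delta_i\|\sum_{h\ge K}3^h6^{-(h-K)}\le2\gamma\gamma'\prod_i(C_2n/D_i)^{1/2}. \tag{2.8}$$

Let $S_+$ be the conditional covariance matrix of $(\mathbf W,\mathbf W')$. Let $S_-$ be the same matrix with $F$ replaced by $-F$. Both are at least $I/(\kappa+1)$, since $\|\boldsymbol\Gamma^{-1}+\Delta\|\le\kappa+1$. The two Kullback–Leibler divergences between $N(0,S_+)$ and $N(0,S_-)$ add up to

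$$\tfrac12\operatorname{tr}\{S_-^{-1}(S_+-S_-)S_+^{-1}(S_+-S_-)\}\le4(\kappa+1)^2n\|F\|^2.$$

Pinsker's inequality and (2.8) prove (b). ∎

*Proof of Theorem 1.4.* Let $C_0=2C_2/\rho^2$, and assume $n\rho^{2k}\le\Phi_k(C_0kn)$. The indices $l\in\{1,\ldots,k-1\}$ with $P_l>C_0kn$ form an interval, because $P_l$ is the minimum of a nondecreasing sequence and a nonincreasing one. If the interval is empty, then $\rho^k\le n^{-1/2}$, and the parametric pair suffices.

Otherwise, write the interval as $l_0+1,\ldots,l_0+K$. Associate block $i$ with the index $l=l_0+i$, and give it the size $D_i=\lfloor P_l/k\rfloor$. Then $D_i\ge P_l/(2k)\ge C_2n$.

The first controls will be the coordinates of these blocks, multiplied by $1+\rho$, with the blocks arranged in increasing order of $P_l$. Later controls are independent $N(0,1)$ variables. Since $K\le k$, block $i$ ends at or before position $P_l$. Consequently,

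$$\text{if block }i\text{ extends past position }p,\text{ then }\ \rho^l<s_p\ \text{ and }\ \rho^{k-l}<t_p. \tag{2.9}$$

Let $\Gamma$ have diagonal entries $(1+\rho^2)/(1+\rho)^2$. Let the adjacent entries be $-\rho/(1+\rho)^2$, except at the two ends, where

$$\gamma=\delta\rho^{l_0},\qquad\gamma'=\delta\rho^{k-1-l_0-K}.$$

Here $\delta\le\rho/(1+\rho)^2$ is a small constant, to be chosen depending only on $\rho$. By Gershgorin's theorem, the eigenvalues of $\Gamma$ lie in $[1/\kappa,1]$.

Let $T$ be the submatrix of $\Gamma$ on $1,\ldots,K$, and write $T^{ii'}$ for the entries of its inverse. Direct multiplication verifies that

$$T^{1i}=T^{K,K+1-i}=(1+\rho)^2\,\frac{\rho^{i-1}-\rho^{2K+1-i}}{1-\rho^{2K+2}}.$$

So $0<T^{1i}\le4\rho^{i-1}$, and $T^{1K}\ge(1-\rho^2)\rho^{K-1}$.

By (2.4), the law of $(W,W')$ given the blocks is that of the two ends of an $N(0,\Gamma)$ vector, given that its interior equals $(z_1,\ldots,z_K)$. The conditional means are $\sum_ia_iz_i$ and $\sum_ia_i'z_i$, where

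$$a_i=\gamma T^{1i}\le C\delta\rho^l,\qquad a_i'=\gamma'T^{Ki}\le C\delta\rho^{k-l}. \tag{2.10}$$

The conditional covariance matrix $S$ does not depend on $u$. Its eigenvalues lie in $[1/\kappa,1]$, and $S_{12}=-\gamma\gamma'T^{1K}$. Therefore

$$c\delta^2\rho^k\le|S_{12}|\le C\delta^2\rho^k. \tag{2.11}$$

Two families of models are now defined, one for each sign. They will be shown to lie in $\mathcal B$ whenever $\max_i|u_i|\le1$. Condition (1.3) holds in that case because $I\le\Omega_u\le\kappa I$.

*The target $\tau$.* Put $Y=\pm W$ and $X_0=(1+\rho)W'$. Then

$$\tau=\pm\frac{S_{12}}{(1+\rho)S_{22}},\qquad\sigma^2\le1,\qquad\sum_j\beta_jX_j=\pm\sum_i\Big(a_i-\frac{S_{12}}{S_{22}}a_i'\Big)z_i.$$

By (2.10) and (2.11), the coefficient of $z_i$ is at most $C\delta\rho^l$ in absolute value. The blocks have joint covariance matrix at most $I$. So (2.9) gives

$$\sigma_p^2\le\operatorname{var}\sum_{j>p}\beta_jX_j\le C\delta^2\sum_{l:\,\rho^l<s_p}\rho^{2l}\le C\delta^2s_p^2.$$

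The same argument, applied to the $a_i'$, gives $\omega_p^2\le C\delta^2t_p^2$. Thus (1.2) holds for small $\delta$.

*The target $\sigma^2$.* Put $Y=(W'\pm W)/2$, and let $X_0$ be an independent $N(0,1)$ variable. Then $\tau=0$, $\omega_p=0$, and

$$\sigma^2=(S_{11}+S_{22}\pm2S_{12})/4\le1.$$

The coefficient of $z_i$ is $(a_i'\pm a_i)/2$. For this target, (2.9) holds with $s_p$ in place of $t_p$. Again $\sigma_p^2\le C\delta^2s_p^2$, so (1.2) holds for small $\delta$.

In both cases the target depends only on the sign, and its two values differ by at least $c\delta^2\rho^k$. The data for the minus sign are obtained by the same recipe as for the plus sign, after replacing $W$ by $-W$.

Give $u$ the prior in Lemma 2.3. Since $\gamma\gamma'=\delta^2\rho^{k-1-K}$,

$$n(\gamma\gamma')^2\prod_{i=1}^K\frac{C_2n}{D_i}\le\delta^4\rho^{-2}\,n\rho^{2k}\prod_{l=l_0+1}^{l_0+K}\frac{C_0kn}{P_l}=\delta^4\rho^{-2}\,\frac{n\rho^{2k}}{\Phi_k(C_0kn)}\le\delta^4\rho^{-2}.$$

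Fix $\delta$ small and take $n$ large. The two mixtures are then within total variation distance $1/4$. Under one of them, any estimator errs by at least $c\rho^k$ with probability at least $3/8$. The set where $\max_i|u_i|>1$ has prior probability at most $ne^{-n}\le1/8$. So the error probability is at least $1/4$ for some $u$ outside this set, and the corresponding model lies in $\mathcal B$. ∎

*Proof of Theorem 1.2.*

*Claim (a).* Under (1.4), $P_l=\lceil e^{h(l)}\rceil-1$, where

$$h(l)=\lambda\min\{l/\alpha,\ (k-l)/\alpha'\},\qquad 0<l<k.$$

The second entry is read as $\infty$ if $\alpha'=0$, and $\alpha'$ is read as $\alpha$ if the target is $\sigma^2$. The graph of $h$ is a triangle with base $k$ and height $\lambda k/\nu$.

For $m\ge1$, put $y=\lambda k/\nu-\log m$, and suppose $y\ge0$. The part of the triangle above the level $\log m$ has height $y$ and base $\nu y/\lambda$. Rounding $P_l$, and replacing the sum by an integral, each introduce an error $O(1+y)$. Thus

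$$\log\Phi_k(m)=\frac{\nu y^2}{2\lambda}+O(1+y).$$

Also $\rho^k=m^{-\nu}e^{-\nu y}$. With $y_m=\{2\lambda\nu^{-1}(1-2\nu)\log m\}^{1/2}$, it follows that

$$\log\frac{\Phi_k(m)}{m\rho^{2k}}=\frac\nu{2\lambda}(y^2-y_m^2)+O(1+y). \tag{2.12}$$

There is therefore a constant $A$ such that, for large $m$, (2.12) is negative when $0\le y\le y_m-A$ and positive when $y\ge y_m+A$. Increasing $k$ by 1 increases $y$ by $\lambda/\nu$. So there are integers $k_-$ and $k_+$, both $O(\log m)$, whose values of $y$ lie in these two ranges and within $O(1)$ of $y_m$. For both of them, $\rho^k$ is within constant factors of $r_m$.

Take $m=n/(\log n)^2$ and $k=k_-$. For large $n$,

$$\Phi_k\{n/(Ck)\}\le\Phi_k(m)\le m\rho^{2k}.$$

By Theorem 1.3, the error is at most $C(\log n)^4r_m$.

Next take $m=n(\log n)^2$ and $k=k_+$. For large $n$,

$$\Phi_k(Ckn)\ge\Phi_k(m)\ge n\rho^{2k}.$$

By Theorem 1.4, the minimax error is at least $cr_m$.

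In both cases $y_m=y_n+o(1)$, so $r_m/r_n$ is of order $(n/m)^\nu$. Since $2\nu<1$, Claim (a) follows.

*Claim (b).* With $m=n/(\log n)^2$ and $k=k_-$, the number of controls used is

$$\max_lP_l\le me^y\le ne^{y_n}=p_n.$$

For the converse, take the confounded pair with independent $N(0,1)$ controls and $V=X_{p+1}$. The eigenvalues of $\Sigma$ are within $\rho/2$ of 1, so both models lie in $\mathcal B$. They give the same law to $(Y,X_0,\ldots,X_p)$, while their targets differ by $c(p+1)^{-\nu}$. The last assertion follows because $r_n=p_n^{-\nu}$.

*Claim (c).* Let $L=\lceil\log n\rceil$ and $\alpha_i=i/L$ for $1\le i\le L$. Keep the known ratio of exponents. For the class with exponent $\alpha_i$, let $\eta_i$ be the minimum over $k$ of the bound in Theorem 1.3. Let $I_i$ be the closed interval of half-width $\eta_i\log n$, centered at the corresponding gradual entry estimate. Find the largest $i$ for which $I_1\cap\cdots\cap I_i$ is nonempty, and report the midpoint of this intersection.

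Let $i^*$ be the largest $i$ with $\alpha_i\le\alpha$. The true model belongs to each class with $i\le i^*$. By Chebyshev's inequality, all these intervals contain the target, except with probability at most $L/(\log n)^2$. When they do, the reported value lies in $I_{i^*}$, and its error is at most $2\eta_{i^*}\log n$.

The estimates in Claim (a) are uniform for exponents in a small neighborhood of $\alpha$. Changing $\alpha$ by at most $1/L$ changes $r_n$ by a bounded factor. Hence $\eta_{i^*}\le Cr_n(\log n)^5$, which completes the proof. ∎
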